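# Complete test suites for bidirectional deterministic finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many tests are needed to check a black box against a bidirectional deterministic finite automaton (biDFA) when it is not known how the black box moves its heads. The W-method for biDFAs needs polynomially many tests, but it assumes that both automata have the same centre function. We show that without this assumption the worst-case number of tests for a minimal $n$-state biDFA is $2^{\Theta(n)}$, even if the black box has no extra states. The lower bound holds over a fixed alphabet, for black boxes that misclassify a single word and agree with the specification on the centre of every word of the language. We then give a condition that restores a polynomial bound. If the heads of the two automata are at most $d$ steps behind each other, then $n^{s^{O(d)}}$ tests suffice over $s$ letters. We also prove that the degree of this polynomial must be exponential in $d$.

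## 1 Introduction

Conformance testing asks whether a black box behaves like a given automaton. It is used to check implementations against their specifications, and in active learning it stands in for the equivalence oracle. For deterministic finite automata (DFAs) it comes with a classical guarantee. If the specification is a minimal DFA with $n$ states over $s$ letters, and the black box has at most $n+k$ states, then the $O(n^2s^{k+1})$ tests of the W-method reveal any difference between them [1,14].

A biDFA reads its input from both ends, and each state determines which of the two heads moves next. The position at which the heads meet is the centre of the word. Dieck and Verwer gave an active learning algorithm for biDFAs and carried the W-method over to them [3]. Their guarantee [3, Lemma 1] concerns a specification and a black box with the same centre function.

However, membership queries do not show how the heads move, and one language can be recognised with many centre functions. A learner that orients its states heuristically has no reason to make the same choices as the black box. This raises the question of how many tests are needed when the centre function of the black box is unknown.

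We show that the answer is exponential. Running a variant of the W-method once for every orientation of $n-1$ states always suffices (Theorem 1). Conversely, some specifications need $2^{\Omega(n)}$ tests already for $k=0$, although they are minimal among all biDFAs (Corollary 1). This bound also applies to random testing. With one extra state, it persists when the tester knows the centre of every word up to an additive constant (Corollary 2).

The assumption of a shared centre function can nevertheless be weakened. Suppose that, on the words of the language, the heads of each automaton are at most $d$ steps behind those of the other. Then it suffices to extend the W-method to a depth logarithmic in $n$ (Theorem 2). For fixed $s$ and $d$ this gives a test suite of size polynomial in $n$, and our lower bound shows that the optimal degree is $s^{\Theta(d)}$.

### 1.1 Related work

Biautomata go back to Klíma and Polák [9], whose canonical biautomaton has the two-sided residuals of a regular language as its states. Holzer and Jakobi studied nondeterministic variants [7]. The deterministic model used here is due to Jirásková and Klíma [8]. Dieck and Verwer characterised its languages by means of centre functions [2].

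Complete testing and the combination-lock lower bound originate with Moore [12], and the W-method is due to Vasilevskii [14] and Chow [1]. In learning theory, the size of a smallest complete test suite is a teaching dimension [6]. Kocsis and Rot [11] and Kocsis et al. [10] extend the W-method to broad classes of automata, in which specification and black box consume an input in the same order. To our knowledge, [3] is the only earlier work on testing biDFAs. Table 1 compares its bound with ours.

| Head movements of the black box | Tests that suffice | Tests needed in the worst case |
|---|---|---|
| Same centre function | $O(n^2s^{k+1})$ [3] | $\Omega(s^{k+1})$ [12,14] |
| Delay at most $d$ | $\boldsymbol{n^{s^{O(d)}}(k+1)^6s^{k+1}}$ | $\boldsymbol{n^{s^{\Omega(d)}}s^{k+1}}$ |
| No restriction | $\boldsymbol{O(2^nn^2(k+1)^6s^{k+1})}$ | $\boldsymbol{2^{\Omega(n)}s^{k+1}}$ |

**Table 1.** Testing a minimal $n$-state biDFA against biDFAs with at most $n+k$ states. Bold entries are proved here. The new lower bounds assume $s\ge13$, that $d$ exceeds an absolute constant, and that $n$ is large enough.

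Our test suites separate inputs pair by pair, as the H-method does [4]. The enumeration of orientations is the deterministic counterpart of the guessing argument in [3, Theorem 3]. Vaandrager and Melse [13] study black boxes whose states are assumed to lie close to a set of access words. We derive a property of this kind from bounded delay and minimality. Bounded delay has been used for a related purpose, the comparison of transducers, by Filiot et al. [5].

## 2 Background

Throughout, $\Sigma$ is an alphabet with $s\ge2$ letters and $\lambda$ is the empty word.

**Definition 1 (biDFA).** A biDFA $B=(Q_l,Q_r,\Sigma,\delta,q_\lambda,F)$ has a finite set of states $Q$, partitioned into left states $Q_l$ and right states $Q_r$, a transition function $\delta:Q\times\Sigma\to Q$, an initial state $q_\lambda$ and accepting states $F$. A left state consumes the first letter of the remaining input, and a right state consumes the last. A word is accepted if the state reached after consuming all of it lies in $F$. The *centre* $c_B(w)$ is the number of letters of $w$ consumed in left states.

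We call a biDFA *minimal* if no biDFA for the same language has fewer states, whatever its centre function.

A *context* is a pair of words $\gamma=(u,v)$. We write $|\gamma|=|uv|$, $\gamma[w]=uwv$ and $\varepsilon=(\lambda,\lambda)$. Contexts are composed by $(u,v)(u',v')=(uu',v'v)$, and $\gamma\le\eta$ means that $\eta=\gamma\xi$ for some context $\xi$. The *residual* of a language $L$ at $\gamma$ is $L_\gamma=\{w\mid\gamma[w]\in L\}$. The residuals at $(\sigma,\lambda)$ and $(\lambda,\sigma)$, for $\sigma\in\Sigma$, are the *left* and *right derivatives* of $L$.

For $t\le|w|$, let $\gamma_B(w,t)$ consist of the prefix and the suffix that $B$ reads in its first $t$ steps on $w$. We call such contexts *$B$-contexts*. If $\gamma$ is a $B$-context, then $B$ begins by reading $\gamma$ on every word $\gamma[w]$, so $\gamma$ *reaches* a well-defined state. The *$\sigma$-successor* of $\gamma$ is $\gamma(\sigma,\lambda)$ if this is a left state, and $\gamma(\lambda,\sigma)$ otherwise. The value $c_B(\gamma[\sigma])$ tells these cases apart. Hence automata with the same centre function have the same contexts.

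A family of languages is *closed* if, for each member, it contains all left derivatives or all right derivatives of that member. The following is a convenient form of the Myhill–Nerode theorem of [2].

**Lemma 1.** *The number of states of a minimal biDFA for $L$ is the least size of a closed family containing $L$.*

*Proof.* The languages accepted from the states of a biDFA form a closed family. Conversely, take the members of a closed family as states, and orient each towards a side on which all its derivatives are present. Use these derivatives as transitions, and let the members containing $\lambda$ be accepting. By induction on the length of the input, the state $K$ accepts the language $K$. □

In the next two definitions, $B$ is a minimal biDFA with $n\ge2$ states that recognises $L$.

**Definition 2 (Delay).** A biDFA $B'$ has *delay at most $d$* with respect to $B$ if, for all $w\in L$ and all $t\ge0$ with $t+d\le|w|$,
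$$\gamma_B(w,t)\le\gamma_{B'}(w,t+d)\quad\text{and}\quad\gamma_{B'}(w,t)\le\gamma_B(w,t+d).$$

Automata with the same centre function have delay $0$. Nothing is required on words outside $L$.

**Definition 3 (Complete test suite).** A *test suite* is a finite set $T\subseteq\Sigma^*$. A biDFA *passes* $T$ if it agrees with $B$ on every word of $T$. The suite is *$k$-complete* if every biDFA with at most $n+k$ states that passes it recognises $L$. It is *$(k,d)$-complete* if this holds for all such biDFAs with delay at most $d$.

## 3 The testing method

Fix $B$, $L$ and $n$ as above. The W-method first confirms that the black box has $n$ distinct states, and then explores $k+1$ steps beyond them. If the black box moves its heads differently, the contexts that lead to the states of $B$ need not lead to any of its states. We therefore treat the two tasks separately.

For the exploration, fix a word $\operatorname{sep}(\gamma,\gamma')$ for every pair of contexts. It lies in exactly one of $L_\gamma$ and $L_{\gamma'}$ if these differ, and it is $\lambda$ otherwise. For a finite set $A$ of contexts, let
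$$P(A,k)=\{(\alpha\xi\eta,\ \alpha'\xi\eta')\mid\alpha,\alpha'\in A,\ |\xi|+|\eta|+|\eta'|\le k+1\}.$$
The suite $T(A,k)$ consists of the words $\gamma[\operatorname{sep}(\gamma,\gamma')]$ and $\gamma'[\operatorname{sep}(\gamma,\gamma')]$ for all $(\gamma,\gamma')\in P(A,k)$. The contexts $\xi,\eta,\eta'$ are given by six words of total length at most $k+1$, so
$$|T(A,k)|\le2|A|^2\binom{k+7}{6}s^{k+1}.\tag{1}$$

It remains to choose $A$ so that it reaches enough states of the black box. Algorithm 1 tries all orientations of the first states it discovers.

```
input : the language L, its number of states n, a bound k
output: a k-complete test suite T

T ← ∅
for all o ∈ {l,r}^(n−1) do
    α_1 ← ε;  i ← 1;  j ← 1
    while i ≤ j and j < n do
        for all σ ∈ Σ, in a fixed order, do
            γ ← α_i(σ,λ) if o_i = l, and α_i(λ,σ) otherwise
            if j < n and L_γ differs from the residuals at α_1,…,α_j then
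                j ← j+1;  α_j ← γ
        i ← i+1
    T ← T ∪ T({α_1,…,α_j}, k)
return T
```
**Algorithm 1:** Testing with an unknown centre function

To carry out these constructions one must compare residuals of $L$. This can be done with a DFA when $L$ is regular, and with an equivalence procedure for biDFAs in general. Our theorems count tests and do not depend on the cost of this step.

### 3.1 Correctness and size

**Lemma 2.** *Let $\varepsilon\in A$, and suppose that $L$ has at least $n_0$ distinct residuals at the $B'$-contexts in $A$. If $B'$ has at most $n_0+k$ states and passes $T(A,k)$, then it recognises $L$.*

*Proof.* Suppose that a pair $(\gamma,\gamma')\in P(A,k)$ consists of $B'$-contexts reaching the same state. Then $B'$ gives the same answer on the two tests of this pair. Both answers are correct, so $L_\gamma=L_{\gamma'}$.

In particular, the $B'$-contexts in $A$ reach a set $Q_0$ of at least $n_0$ states. For each $q\in Q_0$ choose such a context $\gamma_q$, taking $\varepsilon$ for the initial state. Take a spanning forest of the reachable states of $B'$ whose roots are the states in $Q_0$. It has at most $k$ edges. Define $\gamma_q$ for the remaining reachable states by taking successors along the forest.

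Consider a transition from a reachable state $q$ to $q'$ on $\sigma$, and let $\gamma$ be the $\sigma$-successor of $\gamma_q$. Then $(\gamma,\gamma_{q'})=(\alpha\xi\eta,\alpha'\xi\eta')$, where $\alpha$ and $\alpha'$ belong to the roots above $q$ and $q'$, and $\xi$ is the common part of the two forest paths. If the roots differ, $\xi=\varepsilon$. Apart from the letter $\sigma$, the contexts $\xi,\eta,\eta'$ use disjoint sets of forest edges. The pair therefore lies in $P(A,k)$, and $L_\gamma=L_{\gamma_{q'}}$. Thus $L_{\gamma_{q'}}$ is the derivative of $L_{\gamma_q}$ by $\sigma$ on the side from which $q$ reads.

Also $(\gamma_q,\gamma_q)\in P(A,k)$, so $\gamma_q[\lambda]$ is a test. Hence $q$ is accepting exactly if $\lambda\in L_{\gamma_q}$. By induction on the length of the input, $q$ accepts $L_{\gamma_q}$. For the initial state this language is $L$. □

**Theorem 1.** *Algorithm 1 returns a $k$-complete test suite with at most $2^nn^2\binom{k+7}{6}s^{k+1}$ words.*

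*Proof.* The size follows from (1). For every $o$, the while loop ends with $j=n$. Otherwise the residuals at $\alpha_1,\dots,\alpha_j$ would form a closed family that contains $L$ and has fewer than $n$ members, contradicting Lemma 1.

Let $B'$ have at most $n+k$ states and pass $T$. Since $\alpha_i$ depends only on $o_1,\dots,o_{i-1}$, we can define $o_i$ inductively as the orientation of the state of $B'$ reached by $\alpha_i$. For this $o$, all of $\alpha_1,\dots,\alpha_n$ are $B'$-contexts, and Lemma 2 applies with $n_0=n$. □

### 3.2 Bounded delay

Let $d\ge1$. Let $A$ contain one $B$-context for each state of $B$, with $\varepsilon$ for the initial state, and put
$$A_j=\{\alpha\xi\mid\alpha\in A,\ |\xi|\le j\}.$$
For a biDFA $B'$ with delay at most $d$, define
$$\mathcal R_j=\{\emptyset\}\cup\{L_\gamma\mid\gamma\in A_j\text{ is a }B'\text{-context}\}.$$

We will show that $\mathcal R_j$ grows to size $n$ within logarithmically many steps. The reason is that from any residual visited by $B'$ one can return to $\mathcal R_{3d}$ using a bounded number of states. Slow growth would then give a biDFA for $L$ with fewer than $n$ states.

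**Lemma 3.** *For every $B'$-context $\gamma$ with $L_\gamma\notin\mathcal R_{3d}$ there is a family $\mathcal G$ of at most $s^{2d}$ languages, containing $L_\gamma$, such that each member of $\mathcal G$ has all its left derivatives or all its right derivatives in $\mathcal G\cup\mathcal R_{3d}$.*

*Proof.* We have $L_\gamma\ne\emptyset$ and $|\gamma|>3d$. Applying Definition 2 at time $|\gamma|-d$ to a word $\gamma[w]\in L$ gives $\gamma=\alpha'\xi$, where $\alpha'$ is a $B$-context and $|\xi|=d$. Let $\alpha\in A$ reach the same state of $B$ as $\alpha'$, and put $\zeta=\alpha\xi$. Then $L_\zeta=L_\gamma$. We claim that
$$\zeta\le\gamma_{B'}(\zeta[w],|\zeta|+2d)\quad\text{for all }w\in L_\zeta\text{ with }|w|\ge2d.\tag{2}$$

On the word $\gamma[w]\in L$, the automaton $B'$ has read $\gamma$ at time $|\gamma|$. So at time $|\gamma|+d$ the automaton $B$ has read $\alpha'\xi'$, where $\xi\le\xi'$ and $|\xi'|=2d$. Since $\alpha$ and $\alpha'$ reach the same state, $B$ reads $\alpha\xi'$ in its first $|\zeta|+d$ steps on $\zeta[w]\in L$. One more application of Definition 2 gives (2).

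Let $\theta$ be the longest $B'$-context with $\theta\le\zeta$. We have $\theta\ne\zeta$, because $\zeta\in A_d$ and $L_\zeta\notin\mathcal R_{3d}$. By symmetry, assume that $\theta$ reaches a left state. By maximality, $\theta$ contains the whole left part of $\zeta$, and hence not the whole right part.

Write $\zeta_x=\zeta(x,\lambda)$. Call a word $x$ *open* if $L_{\zeta_x}\ne\emptyset$ and there is no prefix $x'$ of $x$, including $x$ itself, for which $\zeta_{x'}$ is a $B'$-context. The empty word is open.

Suppose that $x$ is open and $|x|\ge2d$, and choose $w\in L_\zeta$ with prefix $x$. The run of $B'$ on $\zeta[w]$ passes through $\theta$. By (2), it completes the right part of $\zeta$ by time $|\zeta|+2d$. At the moment it does so, it has read $\zeta_{x'}$ for a prefix $x'$ of $w$ with $|x'|\le2d$. Then $x'$ is a prefix of $x$, a contradiction.

All open words are therefore shorter than $2d$, and $\mathcal G=\{L_{\zeta_x}\mid x\text{ open}\}$ has at most $s^{2d}$ members. If $x$ is open and $x\sigma$ is not, then either $L_{\zeta_{x\sigma}}=\emptyset$ or $\zeta_{x\sigma}$ is a $B'$-context in $A_{3d}$. In both cases this derivative lies in $\mathcal R_{3d}$. □

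**Theorem 2.** *Let $J=3d+\lceil s^{2d}\ln n\rceil$. The suite $T(A_J,k+1)$ is $(k,d)$-complete and has at most $n^{O(s^{2d}\log s)}(k+1)^6s^{k+1}$ words.*

*Proof.* Let $B'$ have delay at most $d$, and let $j\ge3d$. Taking successors in $B'$ shows that every member of $\mathcal R_j$ has all its derivatives on one side in $\mathcal R_{j+1}$. Add to $\mathcal R_j$ the family of Lemma 3 for each member of $\mathcal R_{j+1}\setminus\mathcal R_j$. The result is closed and contains $L$, so Lemma 1 gives
$$n\le|\mathcal R_j|+s^{2d}\bigl(|\mathcal R_{j+1}|-|\mathcal R_j|\bigr).$$
Equivalently, $n-|\mathcal R_{j+1}|\le(1-s^{-2d})(n-|\mathcal R_j|)$. Iterating yields $n-|\mathcal R_J|\le(n-1)/n<1$.

After discarding $\emptyset$, we still have at least $n-1$ distinct residuals at $B'$-contexts in $A_J$. Lemma 2, with $n_0=n-1$ and $k+1$ in place of $k$, proves completeness. The size follows from (1) and $|A_J|\le2n(2s)^J$. □

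## 4 Lower bounds

We construct a language with exponentially many minimal biDFAs. They share a *track* of states, on which every third state can be oriented either way. The inputs that lead to the end of the track depend on all these choices. An input designed for other choices leaves the track for *bypass* states, which classify it correctly and never return. A fault at the end of the track is thus visible only to a test that guesses every orientation.

The main work is to prove minimality, since a smaller automaton might do without the track or without the bypass.

**Forcing states.** We first show that any list of languages can be forced to occur as states. Assume that $\Sigma$ contains the letters $0,1,2,\#$. Let $D_1,\dots,D_N$ be nonempty languages that do not use $0,1,2$, and let $\mathcal Y_0$ be a finite closed family of least size that contains them. Put $M=N+|\mathcal Y_0|+4$ and
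$$H=0^M\bigl(\{0,1\}^*\cup\{0,2\}^*\bigr),\qquad L=0^NH\ \cup\ \bigcup_{j=1}^N0^{j-1}\#D_j.\tag{3}$$
Let $S_j=L_{(0^j,\lambda)}$, and let $\mathcal Y_H$ be a smallest closed family containing $H$.

**Lemma 4.** *The family $\{S_0,\dots,S_{N-1}\}\cup\mathcal Y_H\cup\mathcal Y_0$ is a smallest closed family containing $L$. It has fewer than $2M$ members.*

*Proof.* For $j<N$, the left derivatives of $S_j$ are $S_{j+1}$, $D_{j+1}$ and $\emptyset$. Since $S_N=H$, the family is closed. Both $\mathcal Y_0$ and $\mathcal Y_H$ contain $\emptyset$, and a DFA for $H$ shows that $|\mathcal Y_H|\le M+4$. So the family has at most $N+|\mathcal Y_H|+|\mathcal Y_0|-1<2M$ members.

Let $\mathcal Y$ be any closed family containing $L$. Suppose first that it contains all right derivatives of some $S_j$ with $j<N$. These include $0^{M'}\{0,1\}^*$ and $0^{M'}\{0,2\}^*$, where $M'=M+N-j$. Feed zeros to these two states in the automaton of Lemma 1. After $t<M$ steps, each run is in a state whose shortest word has length $M'-t$. The states of the first run use the letter $1$, and those of the second do not. Hence $|\mathcal Y|\ge2M$.

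Otherwise, by induction on $j$, the family $\mathcal Y$ contains $S_0,\dots,S_N$ and all $D_j$. Its members that are residuals of $H$ form a closed family, so there are at least $|\mathcal Y_H|$ of them. Likewise, at least $|\mathcal Y_0|$ members are residuals of the $D_j$.

As $H$ is closed under inserting $0$, its nonempty residuals use $0$, and they do not use $\#$. The residuals of the $D_j$ do not use $0$. The languages $S_0,\dots,S_{N-1}$ use both letters, and they differ in their shortest word from $0^*$. Therefore $|\mathcal Y|\ge N+|\mathcal Y_H|+|\mathcal Y_0|-1$. □

**The track.** Fix $\rho\ge2$, $h\ge3$ and $m\ge1$, and put $C=\rho^h$ and $\ell=\lfloor C/6\rfloor$. Let $\Sigma$ contain the disjoint sets $\{0,1,2\}$, $\Delta=\{a,b,\#,f,g\}$, $\{e\}$, $\Gamma$ and $\Gamma'$, where $|\Gamma|=|\Gamma'|=\rho$. Define
$$X=\{xx\mid x\in\Gamma^h\},\qquad X'=\{xx\mid x\in\Gamma'^h\}.$$

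Take a complete binary tree with $m$ levels and nodes $1,\dots,2^m-1$, directed towards the root. Replace each node $i$ by a path of $\ell$ vertices, called *segment* $i$. The first vertex of a leaf segment is a *source*. Every vertex $p$ has a successor $p^+$, except for the last vertex $p^*$ of the root segment. The path from any source to $p^*$ has $m\ell$ vertices.

For a vertex $p$ in segment $i$, let $Z_p=Xe^iX'$ and define the *track languages*
$$U_p=aV_p\cup V_pb,\qquad V_p=\#W_p\cup fZ_pf,\qquad W_p=U_{p^+}\#\cup gZ_pg.$$
For $p=p^*$, all languages with index $p^+$ are taken to be empty. The definition of $V_p$ sorts its words by their first letter, and that of $W_p$ sorts them by their last. Sorting the other languages by first letter gives
$$\begin{aligned}U_p&=aV_p\ \cup\ \#W_pb\ \cup\ fZ_pfb,\\ W_p&=aV_{p^+}\#\ \cup\ \#W_{p^+}b\#\ \cup\ fZ_{p^+}fb\#\ \cup\ gZ_pg,\end{aligned}\tag{4}$$
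and sorting by last letter gives
$$\begin{aligned}U_p&=V_pb\ \cup\ a\#U_{p^+}\#\ \cup\ a\#gZ_pg\ \cup\ afZ_pf,\\ V_p&=\#U_{p^+}\#\ \cup\ \#gZ_pg\ \cup\ fZ_pf.\end{aligned}\tag{5}$$
In particular, $V_p$ is both a left and a right derivative of $U_p$.

Table 2 lists the *bypass languages* and their orientations. In it, $p$ ranges over the vertices, $i$ over the segments, and $y$ over the words in $\Delta^*$ of length $1$ to $4$. Further, $R$ ranges over the residuals $X_{(u,\lambda)}$ other than $\emptyset$ and $\{\lambda\}$, and $R'$ over the residuals $X'_{(\lambda,v)}$ other than $\emptyset$ and $\{\lambda\}$.

| Row | Languages | Orientation |
|---|---|---|
| 1 | $V_py,\ W_py$ | left if $y$ is one letter, otherwise right |
| 2 | $yU_p,\ yV_p$ | right if $y$ is one letter, otherwise left |
| 3 | $Re^iX'y$ with $y\ne g$ | left |
| 4 | $yXe^iR'$ with $y\ne f$ | right |
| 5 | $e^iX'y,\ e^iR'$ | right |
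| 6 | $yXe^i,\ Re^i$ | left |
| 7 | $\emptyset$, and $\{e^j\}$ for $0\le j<2^m$ | left |

**Table 2.** The bypass languages.

Let $\mathcal Y_0$ consist of all track and bypass languages. We orient each $V_p$ to the left, each $W_p$ to the right, and each $U_p$ arbitrarily.

**Lemma 5.** *The track languages are pairwise distinct, none is a bypass language, and the orientations in Table 2 are well defined. The family $\mathcal Y_0$ is closed under the chosen orientations and has $O(2^mC)$ members. Its only transitions into track languages are the following:*

- *from $U_p$ to $V_p$, on $a$ if $U_p$ is a left state and on $b$ if it is a right state;*
- *from $V_p$ to $W_p$ on $\#$;*
- *from $W_p$ to $U_{p^+}$ on $\#$, for $p\ne p^*$.*

*Proof.* Suppose that the path from $p$ to $p^*$ has $j$ vertices. The largest number of letters $\#$ in a word is $2j-2$ for $W_p$, and $2j-1$ for $U_p$ and $V_p$. Of the latter two, only $U_p$ has words starting with $a$. All three contain words without $\#$, and the number of letters $e$ in those words identifies the segment. The segment and $j$ determine $p$, so the track languages are distinct.

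Define the *margins* of a nonempty language as the least number of leading letters from $\Delta$ and the least number of trailing letters from $\Delta$ in its words. Track languages have margins $(1,1)$. Row 1 has margins $(1,1+|y|)$, and row 2 has margins $(1+|y|,1)$. The nonempty languages in rows 3 to 7 have a margin $0$, and they are contained in the disjoint sets
$$\Gamma^+e^+\Gamma'^+\Delta^+,\quad\Delta^+\Gamma^+e^+\Gamma'^+,\quad e^+\Gamma'^+\Delta^*,\quad\Delta^*\Gamma^+e^+,\quad e^*.$$
This proves the first sentence of the lemma.

We now list the nonempty derivatives on the chosen sides. In rows 1 and 2 with $|y|\ge2$, a derivative shortens $y$. For $|y|=1$, equations (4) and (5) show that row 1 leads to row 1 or to some $Z_qy'$, and that row 2 leads to row 2 or to some $y'Z_q$, where $2\le|y'|\le4$. These last languages belong to rows 3 and 4. Row 3 leads to rows 3 and 5, and row 4 leads to rows 4 and 6. Each of rows 5, 6 and 7 leads to itself or to row 7.

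Apart from the transitions in the statement and those to $\emptyset$:

- a left state $U_p$ leads to $W_pb$ and $Z_pfb$;
- a right state $U_p$ leads to $a\#U_{p^+}$, $a\#gZ_p$ and $afZ_p$;
- $V_p$ leads to $Z_pf$, and $W_p$ leads to $gZ_p$.

All of these are bypass languages.

Finally, $R$ takes at most $C$ values with $|u|<h$. Its other values are singletons of length at most $h$, of which there are at most $2C$. The same holds for $R'$. Each segment thus contributes $O(C)$ languages. □

The two exceptions in rows 3 and 4 exclude $Z_pg$ and $fZ_p$. These are the languages that appear when $W_p$ or $V_p$ is oriented the other way. We now show that they cost at least as many states as such a change can save.

**Lemma 6.** *The family $\mathcal Y_0$ is a smallest closed family that contains all bypass languages and contains $U_p$ for every source $p$.*

*Proof.* Let $\mathcal Y$ be any such family. Call segment $i$ *penalised* if $\mathcal Y$ contains $fXe^iX'$ or $Xe^iX'g$. Let $\Pi_i$ be the collection of nonempty subsets of
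$$\{\lambda,f\}\,\Gamma^+e^i\Gamma'^+\ \cup\ \Gamma^+e^i\Gamma'^+g.$$
The collections $\Pi_i$ are disjoint from each other and from $\mathcal Y_0$.

We claim that $|\mathcal Y\cap\Pi_i|\ge C$ if segment $i$ is penalised. By symmetry, assume that $fXe^iX'\in\mathcal Y$, and view $\mathcal Y$ as an automaton started in this state. For $x\in\Gamma^h$, let $\bar x$ be its copy over $\Gamma'$. Run the automaton on $fxxe^i\bar x\bar x$ until, for the first time, it has read $h$ letters of $\Gamma$ or $h$ letters of $\Gamma'$. The state reached lies in $\Pi_i$. In the first case, all its words have $\Gamma$-part $x$ and a $\Gamma'$-part longer than $h$. In the second case, they have $\Gamma'$-part $\bar x$ and a $\Gamma$-part longer than $h$. So the state determines $x$, which proves the claim.

Now let $p$ lie in a segment that is not penalised, and suppose that $U_p\in\mathcal Y$. Then $V_p\in\mathcal Y$, since it is a derivative on both sides. The right derivative $fZ_p$ of $V_p$ is missing from $\mathcal Y$, so its left derivative $W_p$ is present. The left derivative $Z_pg$ of $W_p$ is missing, so $U_{p^+}\in\mathcal Y$.

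Call a segment *blocked* if it is penalised, or if it has two children and both are blocked. By induction from the leaves, $\mathcal Y$ contains all track languages of every segment that is not blocked. The blocked segments induce a forest whose leaves are penalised and in which every node that is not penalised has two children. If $j$ segments are penalised, at most $2j$ are therefore blocked.

So $\mathcal Y$ misses at most $3\ell\cdot2j\le Cj$ members of $\mathcal Y_0$. By the claim, it has at least $Cj$ members outside $\mathcal Y_0$. □

Let $D_1,\dots,D_N$ list the nonempty bypass languages and the languages $U_p$ of the sources. Every closed family containing them also contains $\emptyset$, so Lemma 6 allows us to apply Lemma 4. Define $L$ by (3). It is regular, since the $D_j$ are finite.

For $o\in\{l,r\}^{m\ell}$, let $B_o$ be the following biDFA on the family of Lemma 4. The $S_j$ are left states, and $\mathcal Y_H$ is oriented in a way that does not depend on $o$. The family $\mathcal Y_0$ is oriented as above, where $U_p$ receives orientation $o_j$ if $p$ is the $j$-th vertex on a path from a source. Every $B_o$ is a minimal biDFA for $L$, with at most $c_02^mC$ states for an absolute constant $c_0\ge1$.

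**Head movements.** We next show that the automata $B_o$ move their heads in nearly the same way. The *left weight* of a letter is $0$ on $\Gamma\cup\{a,e\}$ and $1$ elsewhere. Its *right weight* is $0$ on $\Gamma'\cup\{b\}$ and $1$ elsewhere. The *balance* $\beta(u,v)$ of a context is the total left weight of $u$ minus the total right weight of $v$.

**Lemma 7.** *If $B_o$ is started in the state $U_p$ of a source, reads a context $\gamma$ and does not reach $\emptyset$, then $|\beta(\gamma)|\le6$. Any two automata $B_o$ have delay at most $2h+25$ and give every word of $L$ the same centre.*

*Proof.* No right state in $\mathcal Y_0$ contains a word ending in $e$, and the only left states with a word starting in $e$ are in row 7. So a run that avoids $\emptyset$ reads $e$ only from the left and only in row 7. Such steps do not change the balance, and we may assume that $\gamma$ contains no $e$.

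For a word $w$ containing $e$, let $\hat\beta(w)$ be the balance of the context obtained by cutting $w$ after its last $e$. By induction from $p^*$ towards the sources, $\hat\beta$ takes values in $\{-1,0\}$ on each $W_p$ and in $\{0,1\}$ on each $U_p$ and $V_p$. Hence $|\hat\beta|\le5$ on the nonempty words of all members of $\mathcal Y_0$. Choose a word $w$ in the state reached by $\gamma$. Then $\gamma[w]\in U_p$ and $\beta(\gamma)=\hat\beta(\gamma[w])-\hat\beta(w)$, which proves the first statement.

Two automata $B_o$ have identical runs until they enter the track at a source. On a word of $L$, the remaining input at that moment is $ue^iv\in U_p$. Here $u$ is a word over $\{a,\#,f,g\}$ without the factor $aa$, followed by $2h$ letters of $\Gamma$. Similarly, $v$ consists of $2h$ letters of $\Gamma'$, followed by a word over $\{b,\#,f,g\}$ without $bb$. Both runs read the context $(u,v)$, arrive in $\{e^i\}$ and coincide from then on. In particular, the centres agree.

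Count time from the source and put $d=2h+25$. The delay condition can only fail when $t+d\le|uv|$. Suppose that the left head of one automaton at time $t$ is ahead of the left head of the other at time $t+d$. The two contexts then have the forms $(u_1u_2,v_1)$ and $(u_1,v_2v_1)$, with $|v_2|=|u_2|+d>d$. Their balances differ by at most $12$, so $v_2$ has right weight at most $12$. But a factor of $v$ with this property has length at most $2h+12+13=d$, a contradiction. The right heads are treated symmetrically. □

**Hiding a fault.** Fix one of the automata $B_o$ as the specification $B$, and let $n\le c_02^mC$ be its number of states. The *error set* of a biDFA is the set of words on which it disagrees with $B$.

**Theorem 3.** *For every $k\ge0$ there are $2^{m\ell}(s-1)s^k$ biDFAs with $n+k$ states whose error sets are nonempty and pairwise disjoint. Each has delay at most $2h+25$ and agrees with $B$ on the centre of every word of $L$. If $m=1$, each error set consists of one word.*

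*Proof.* We have $W_{p^*}=gZ_{p^*}g$, so every letter other than $g$ leads from this state to $\emptyset$. Let $z\in\Sigma^{k+1}$ not end in $g$. We obtain $B_{o,z}$ from $B_o$ by redirecting the transition of $W_{p^*}$ on the last letter of $z$, and adding $k$ right states, so that reading $z$ from the right leads from $W_{p^*}$ to the state $\{\lambda\}$. All other transitions of the new states lead to $\emptyset$. Runs on words of $L$ are unchanged, so Lemma 7 gives the statements about delay and centres.

The error set of $B_{o,z}$ consists of the words $\gamma[z]$, where $\gamma$ is a $B_o$-context reaching $W_{p^*}$. By Lemma 5, there is exactly one such context for each source. Its left part is
$$0^{j-1}\#\,u_1u_2\cdots u_{m\ell},$$
where $D_j$ is the language of the source, $u_i=a\#$ if $o_i=l$, and $u_i=\#$ if $o_i=r$. Reading an error word from the left thus determines $j$, then $o$, and then $z$ as the next $k+1$ letters. Different pairs $(o,z)$ have disjoint error sets. If $m=1$, there is only one source. □

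A complete test suite must meet every one of these error sets. Adaptivity and randomness do not help. Until a tester meets the error set, it sees only the answers of $B$. With $q$ queries it therefore exposes a uniformly chosen $B_{o,z}$ with probability at most $q/(2^{m\ell}(s-1)s^k)$.

**Corollary 1.** *Let $s\ge13$ and $k\ge0$.*

1. *For all large $n$, there is a minimal biDFA with at most $n$ states for which every $k$-complete test suite has at least $2^{\Omega(n)}s^{k+1}$ words.*
2. *Let $d\ge31$ and $C=\lfloor(s-9)/2\rfloor^{\lfloor(d-25)/2\rfloor}$. For all $n\ge(2c_0C)^2$, there is a minimal biDFA with at most $n$ states for which every $(k,d)$-complete test suite has at least $\frac12n^{C/24}s^{k+1}$ words.*

*Proof.* For the first part, take $m=1$, $\rho=2$ and the largest $h$ with $2c_02^h\le n$. Then $\ell=\Omega(n)$.

For the second part, take $\rho=\lfloor(s-9)/2\rfloor$, $h=\lfloor(d-25)/2\rfloor$ and the largest $m$ with $c_02^mC\le n$. Then $2^m\ge\sqrt n$ and $\ell\ge C/12$. In both cases Theorem 3 gives the bound. □

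One might hope to replace bounded delay by the assumption that the centre of every word is known approximately. With one extra state, this is not enough.

**Corollary 2.** *Let $s\ge13$. For infinitely many $n$ there is a language whose minimal biDFAs have $n$ states, and a biDFA $B^+$ for it with $n+1$ states, such that $2^{\Omega(n)}$ tests are needed to expose all inequivalent biDFAs $B'$ with $n+1$ states that satisfy $|c_{B'}(w)-c_{B^+}(w)|\le18$ for every $w\in\Sigma^*$.*

*Proof.* Take $m=1$, $\rho=2$ and $k=0$. In $B$ and in every $B_{o,z}$, replace the state $\emptyset$ by a rejecting left state and a rejecting right state. Transitions that led to $\emptyset$ now lead to the new left state. Each new state loops on the letters of weight $0$ for its side, and moves to the other new state on all other letters. The languages do not change. Let $B^+$ be the automaton obtained from $B$.

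On words that do not enter the track, all these automata have the same run. On the other words, measure the balance from the source. By Lemma 7, its absolute value is at most $6$ until the run takes the redirected transition or enters the new states. It is at most $8$ on entering the new states, and at most $9$ from then on. The balances at the centres of two runs thus differ by at most $18$.

Every letter has left weight $1$ or right weight $1$, so moving a cut one position to the right increases the balance by at least $1$. The centres therefore differ by at most $18$. The error sets are still disjoint, and there are at least $2^\ell=2^{\Omega(n)}$ of them. □

## 5 Discussion

The polynomial guarantee of the W-method for biDFAs depends on knowing how the black box moves its heads. Over any fixed alphabet with at least 13 letters, removing this knowledge raises the worst-case number of tests to $2^{\Theta(n)}$. A learner that replaces its equivalence oracle by polynomially many membership queries therefore cannot, in general, certify a hypothesis from a bound on the number of states alone. This remains true when the hypothesis is correct and minimal and the bound is exact.

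Bounded delay is an additional assumption under which such a guarantee is possible. For constant delay the number of tests is polynomial, while the proof of Corollary 1 shows that delay $O(\log n)$ already forces $2^{\Omega(n)}$ tests. In all cases, $k$ extra states cost a factor of $s^k$, up to a polynomial in $k$, as they do for DFAs.

Several questions remain. We have not determined the base of the exponential, and our lower bounds do not cover alphabets with fewer than 13 letters. We do not know whether the constant in Corollary 2 can be lowered to $1$, or whether its extra state can be removed. Finally, our upper bounds count tests. Bounding their total length also requires a bound on the shortest word separating two residuals, which is a form of the equivalence problem discussed in [3].
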